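# On the Value of Trusted Samples for Learning Contaminated Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Huber's $\epsilon$-contamination, no amount of data determines an Ising model to accuracy better than order $\epsilon$. We ask how *many* models remain consistent with the contaminated distribution. For models on $p$ nodes with degree $d$ and bounded width, we show that the consistent set has Frobenius entropy $O((\epsilon/\delta)^2d\log p)$ at scale $\delta$. This bound is sharp, holds at every temperature, and allows the outliers to be a majority. It follows that a few trusted samples remove the bias. Given $N$ contaminated and $n$ trusted samples, we prove that in high dimensions the minimax Frobenius error for the entire interaction matrix is
$$\frac{\epsilon}{\sqrt{\log N}}+\left(\frac{\epsilon^2d\log p}{n}\right)^{1/4},$$
for all $d$ at high temperature and for fixed $d$ at any temperature. Under total variation contamination, improving on the error $\epsilon$ takes $\Omega(p/\epsilon^2)$ trusted samples. For estimating the distribution itself, the number of trusted samples needed jumps from logarithmic to polynomial in $p$ as the model width crosses one.

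## 1 Introduction

Ising models are a standard description of dependence among binary variables, and they are often fitted to large data sets that nobody has inspected. Huber [15] modelled such data as draws from
$$\mathbb P_\epsilon=(1-\epsilon)\mathbb P_{\theta^\star}+\epsilon Q, \tag{1}$$
with $Q$ arbitrary. Prasad, Srinivasan, Balakrishnan and Ravikumar [20] analysed this problem through the set of Ising models that could have produced $\mathbb P_\epsilon$. They enclose that set in a total variation (TV) ball and bound the ball's diameter in parameter space. The diameter of the set is the error that survives with unlimited data.

We ask how much of the TV ball the set occupies. This is the relevant question when a statistician can also afford a small trusted sample, for instance an audited part of a survey. The cost of resolving the remaining ambiguity is then governed by the entropy of the set.

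The TV ball has entropy at least of order $p$, even for graphs of degree one. We show that the set consistent with (1) is far smaller. Describing it to accuracy $\delta$ costs as much as describing $(\epsilon/\delta)^2$ neighborhoods, however many nodes the graph has.

### 1.1 Related Work

At high temperature, Prasad et al. [20] obtain row-wise error of order $\epsilon\sqrt{\log(1/\epsilon)}$ plus a sampling term. Diakonikolas et al. [9] obtain Frobenius and TV error $O(\epsilon\log(1/\epsilon))$ in polynomial time. With clean data alone, estimation in either of these global losses needs a sample size at least linear in $p$; see [6, 8] for rates and algorithms.

Sets of distributions consistent with contaminated data go back to Horowitz and Manski [14]. Charikar, Steinhardt and Valiant [5] introduced learning with a few verified samples. They use these samples to select from a short list, and the resulting error bound does not tend to zero. Ben-David et al. [3] separate additive from general contamination for a specially constructed class of distributions. Terms like our $\epsilon/\sqrt{\log N}$ arise for Gaussian data missing not at random [17].

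The closest technical antecedent is the work of Mourtada [18], who relates the Shtarkov sum [22] of a Gaussian location family to its Gaussian width and covering numbers. Our log-likelihoods are quadratic and our coordinates are dependent. Sudakov minorations for Gaussian chaos are due to Talagrand [23] and to Bednorz, Martynek and Meller [2]. We need a version for signs in which the chaos is controlled from one side only, and this one-sidedness produces the factor $d$ in our rates.

**Contributions.** We determine the worst-case entropy of the consistent set (Theorem 1 and Lemma 1). We turn this into an estimator (Theorem 2) and prove that it is minimax optimal in both sample sizes (Theorem 3). To our knowledge, these are the first guarantees for Ising models with Frobenius error $o(\epsilon)$ from a number of clean samples sublinear in $p$. We also show that the corresponding statement for TV loss holds below width one and fails above it (Theorem 4).

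### 1.2 Background and Problem Setup

For a symmetric $p\times p$ matrix $\theta$ with zero diagonal, let
$$f_\theta(x)=\sum_{i<j}\theta_{ij}x_ix_j,\qquad \mathbb P_\theta(x)\propto e^{f_\theta(x)},\qquad x\in\{\pm1\}^p .$$

**Graph Classes.** The *width* of $\theta$ is $\max_i\sum_j|\theta_{ij}|$. We write $\mathcal G=\mathcal G_{p,d}(\omega)$ for the models of maximum degree at most $d$ and width at most $\omega$. No minimum edge weight is imposed. The *high temperature regime* is $\omega<1$.

**Observations.** We receive $N$ samples from (1), with $\theta^\star\in\mathcal G$, and $n$ trusted samples from $\mathbb P_{\theta^\star}$, all independent. The level $\epsilon$ is known and satisfies $0<\epsilon\le\bar\epsilon$ for a fixed $\bar\epsilon<1$. The minimax error $\mathfrak M(n,N)$ is the infimum of those $\delta$ for which some estimator satisfies $\|\widehat\theta-\theta^\star\|_F\le\delta$ with probability at least $0.9$, for all $\theta^\star$ and $Q$. We write $N=\infty$ when $\mathbb P_\epsilon$ is known.

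**Notation:** Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $\omega$ and $\bar\epsilon$. The uniform distribution on $\{\pm1\}^p$ is $\mathbb U$, and $\xi\sim\mathbb U$. The Euclidean norm is $|\cdot|$. The entropy $\mathrm{Ent}(T,\delta)$ is the logarithm of the least number of sets of Frobenius diameter at most $\delta$ that cover $T$. We write $\mathrm{tail}_r(A)$ for the Frobenius distance from $A$ to the matrices of rank at most $r$.

## 2 Information-theoretic bounds for the consistent set

**Definition 1.** The *consistent set* of a distribution $R$ and the *Shtarkov sum* of a family $K$ are
$$\mathcal K(R)=\{\theta\in\mathcal G:(1-\epsilon)\mathbb P_\theta\le R\text{ pointwise}\},\qquad \mathrm{Sh}(K)=\sum_x\sup_{\theta\in K}\mathbb P_\theta(x).$$

A family $K\subset\mathcal G$ lies in a single consistent set exactly when $\mathrm{Sh}(K)\le1/(1-\epsilon)$. For two models, $\mathrm{Sh}=1+d_{\mathrm{TV}}$. The TV modulus of continuity therefore uses this constraint on pairs only. Applying it to larger subfamilies gives much more.

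**Theorem 1.** *For every $\omega>0$, every distribution $R$ and every $0<\delta\le\epsilon$,*
$$\mathrm{Ent}(\mathcal K(R),\delta)\lesssim(\epsilon/\delta)^2\,d\log p .$$
*More generally, there is a constant $C_0$ such that the same bound holds for every $T\subset\mathcal G$ whose subfamilies of size at most $k=\lceil\exp(C_0\epsilon^2/\delta^2)\rceil$ all have Shtarkov sum at most $(1+\epsilon)/(1-\epsilon)$.*

The number $k$ does not depend on $p$, which will make the hypothesis testable from samples. The bound is attained even when the contaminated data are pure noise.

**Lemma 1.** *Let $\tau=\epsilon\min(1,\omega)/2$, and let $u\ge1$ be an integer with $16u(d+1)\le p$. Then $\mathcal K(\mathbb U)$ contains at least*
$$\Big(\frac{p}{8u(d+1)}\Big)^{u(d+1)/2}$$
*matrices of width at most $1/2$ and Frobenius norm at most $\tau/\sqrt u$, with pairwise distances at least $\tau/(2\sqrt u)$.*

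Taking $u=\lfloor\tau^2/(16\delta^2)\rfloor$ shows that Theorem 1 is sharp whenever $\delta\le c\epsilon$ and $(\epsilon/\delta)^2d\le\sqrt p$. Both results are proved in Appendix B.

## 3 Estimators with Trusted Samples

We first approximate the consistent set using the contaminated sample. Start from the Yatracos sets [25] $\{x:\mathbb P_\theta(x)>\mathbb P_{\theta'}(x)\}$, for $\theta,\theta'\in\mathcal G$. Let $\mathcal A_k$ consist of all intersections of at most $k$ of these sets or their complements, with $k$ as in Theorem 1. Writing $\widehat{\mathbb P}_N$ for the contaminated empirical distribution, define
$$\widehat{\mathcal K}=\Big\{\theta\in\mathcal G:\ (1-\epsilon)\mathbb P_\theta(A)\le\widehat{\mathbb P}_N(A)+\epsilon/k\ \text{ for all }A\in\mathcal A_k\Big\}. \tag{2}$$

Let $\mathcal L$ be a smallest $\delta$-net of $\widehat{\mathcal K}$ in Frobenius norm. We then use the trusted sample to choose $\widehat\theta\in\mathcal L$:

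- If $\omega<1$, we use Yatracos' minimum distance estimator over $\mathcal L$.
- If $\omega\ge1$, we maximize over $\mathcal L$ the sum of the conditional log-likelihoods of all nodes.

**Theorem 2.** *Let $0<\delta\le c\epsilon$, and suppose that*
$$n\ge\frac{\epsilon^2d\log p}{\delta^4},\qquad N\ge e^{C\epsilon^2/\delta^2}\,\frac{pd\log p}{\epsilon^2}.$$
*If $\omega<1$, then with probability at least $0.9$,*
$$\|\widehat\theta-\theta^\star\|_F\lesssim\delta\qquad\text{and}\qquad d_{\mathrm{TV}}(\mathbb P_{\widehat\theta},\mathbb P_{\theta^\star})\lesssim\delta .$$
*If $\omega\ge1$, the Frobenius bound still holds, with all constants allowed to depend also on $d$.*

**Remarks.** To reach error $\epsilon/100$, it suffices to have $O(pd\log p/\epsilon^2)$ contaminated samples and $O(d\log p/\epsilon^2)$ trusted ones. Thus only about one sample in $p$ has to be trusted. The theorem also covers $\epsilon>1/2$, where the contaminated sample alone admits no dimension-free error bound. The proof is in Appendix C.

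## 4 Minimax Rates

### 4.1 Parameter Estimation

**Theorem 3.** *Suppose that $Cd\log p/\epsilon^2\le n\le\sqrt p$ and $N\ge p^3$. If $\omega<1$, then*
$$\mathfrak M(n,N)\asymp\frac{\epsilon}{\sqrt{\log N}}+\left(\frac{\epsilon^2d\log p}{n}\right)^{1/4}.$$
*If $\omega\ge1$, the same holds with constants depending also on $d$.*

The second term is the geometric mean of the contamination level $\epsilon$ and the single-neighborhood rate $\sqrt{d\log p/n}$. The gain is specific to Huber's model, as the next lemma shows.

**Lemma 2.** *Suppose that the untrusted data may come from any distribution within TV distance $\epsilon$ of $\mathbb P_{\theta^\star}$. If $p\ge C$ and $n\le cp/\epsilon^2$, then the minimax Frobenius error is $\gtrsim\epsilon$, even for $d=1$ and $N=\infty$.*

### 4.2 Density Estimation

For $\omega<1$, fixed $d$ and $\epsilon$, and $N=\infty$, Theorem 2 gives any constant TV accuracy from $O(\log p)$ trusted samples. This fails as soon as the width exceeds one.

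**Theorem 4.** *For every $\omega>1$ there are $d$ and $c>0$ with the following property. Fix $\epsilon\in(0,1)$, let $p$ be large enough, and let $n\le p^{1/20}$ and $N=\infty$. For every estimator $\widehat{\mathbb P}$, there are $\theta^\star\in\mathcal G_{p,d}(\omega)$ and $Q$ such that $d_{\mathrm{TV}}(\widehat{\mathbb P},\mathbb P_{\theta^\star})\ge c\epsilon$ with probability at least $1/2$.*

The results of this section are proved in Appendix D.

## 5 Discussion and Future Work

Huber and TV contamination are governed by the same modulus of continuity, yet the sets of models they leave possible have very different sizes. Trusted samples turn this into an exponential gap in sample complexity. We leave two questions open.

**Growing degree at low temperature.** Theorem 1 has the optimal dependence on $d$ at every width. For $\omega\ge1$ our selection step loses further factors of $d$, and we do not know whether they are necessary.

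**Computation.** Our estimator searches over (2) exhaustively. For fixed $d$ and $\epsilon/\delta$, the list $\mathcal L$ has polynomial size, so one may hope to construct such a list in polynomial time.

## A Useful Properties of Ising Models

### A.1 Known results

**(F1)** [19, Chapter 10]. Consider a product measure on the cube under which each sign of each coordinate has probability at least $q$. Every polynomial $g$ of degree at most two satisfies $\|g\|_4\le C(q)\|g\|_2$. Consequently $\mathbb E|g-\mathbb Eg|\ge c(q)\sqrt{\mathrm{Var}\,g}$ and $\Pr(g\le\mathbb Eg)\ge c(q)$.

**(F2)** [11], in the form quoted in [9]. If $\theta$ has width at most $\omega<1$, then $\mathrm{Var}_\theta(f_A)\lesssim\|A\|_F^2$. This variance is a second derivative of the log-partition function. Hence $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\lesssim\|\theta-\theta'\|_F^2$ for any two such models.

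**(F3)** [24]. For nonempty $S\subset\{\pm1\}^p$, we have $\mathbb E\,\mathrm{dist}(\xi,\mathrm{conv}\,S)^2\le16\log(1/\mathbb U(S))$.

**(F4)** [10]. For every matrix $A$ and all $r,t\ge1$, there are at most $t$ columns of $A$ such that the projection $\Pi$ onto their span satisfies $\|A-\Pi A\|_F^2\le\mathrm{tail}_r(A)^2+(r/t)\|A\|_F^2$.

### A.2 Every bounded-width model contains independent noise

The next lemma stands in for the high temperature assumption. Its proof is an induction of the kind used to show that partition functions do not vanish [21].

**Lemma 3.** *There is $\rho=\rho(\omega)\in(0,1)$ such that every model of width at most $\omega$ is the law of a vector $X$ generated as follows. Draw $Z$ from a distribution $\nu$ on $\{\pm1\}^p$ with $\nu(z)=\nu(-z)$, and draw $\xi$ independently. Then, independently for each $i$, set $X_i=\xi_i$ with probability $\rho$ and $X_i=Z_i$ otherwise.*

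*Proof.* Let $a=e^{-10\omega}/2$, define $q$ by $q/(1-q)=a$, and put $\rho=2q$. The passage from $Z$ to $X$ flips each coordinate with probability $q$. Apply the inverse of this kernel to $\mathbb P_\theta$. The result is an even signed measure of total mass one,
$$\nu(z)=\Big(\frac{1-q}{1-2q}\Big)^p\sum_{F\subset[p]}(-a)^{|F|}\,\mathbb P_\theta(z^F),$$
where $z^F$ is $z$ flipped on $F$. We must show that $\nu(z)>0$.

Fix $z$ and put $b_{ij}=4\theta_{ij}z_iz_j$. For $V\subset[p]$, define
$$\Xi_V(h)=\sum_{F\subset V}(-a)^{|F|}\exp\Big(\sum_{i\in F}h_i+\sum_{\{i,j\}\subset F}b_{ij}\Big).$$
Call $h$ admissible for $V$ if $h_i+\sum_{j\in V}|b_{ij}|\le6\omega$ for all $i\in V$. Then $\nu(z)$ is a positive multiple of $\Xi_{[p]}(h)$ at the admissible point $h_i=-\frac12\sum_jb_{ij}$.

We show by induction on $|V|$ that $\Xi_V>0$ and $|\partial_{h_i}\log\Xi_V|\le1$ at every admissible $h$. For $i\in V$,
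$$\Xi_V(h)=\Xi_{V\setminus i}(h)\,(1-y),\qquad y=ae^{h_i}\,\frac{\Xi_{V\setminus i}(h+b_{i\cdot})}{\Xi_{V\setminus i}(h)} .$$
The segment from $h$ to $h+b_{i\cdot}$ is admissible for $V\setminus i$. By induction, the ratio above is positive and at most $e^{\sum_j|b_{ij}|}\le e^{4\omega}$. Thus $0<y\le1/2$. It follows that $\Xi_V(h)>0$ and $\partial_{h_i}\log\Xi_V=-y/(1-y)\in[-1,0]$. ∎

Since $\mathbb EZ=0$, we have $\mathbb E[X\mid\xi]=\rho\xi$ and $\mathbb E[f_A(X)\mid\xi]=\mathbb Ef_A(X)+\rho^2f_A(\xi)$. Therefore
$$\mathrm{Var}_\theta\langle v,X\rangle\ge\rho^2|v|^2,\qquad \mathrm{Var}_\theta f_A(X)\ge\tfrac12\rho^4\|A\|_F^2. \tag{3}$$

## B Proofs of Results in Section 2

For a finite family $K$, define
$$w(K)=\mathbb E\max_{\theta\in K}f_\theta(\xi).$$
This quantity is monotone in $K$ and invariant under translation. By (F1),
$$w(\{\theta,\theta'\})=\tfrac12\mathbb E|f_{\theta-\theta'}(\xi)|\gtrsim\|\theta-\theta'\|_F. \tag{4}$$
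Throughout this appendix, $\eta=1/100$.

### B.1 Proof of Theorem 1

*Outline.* A small Shtarkov sum forces $w$ to be small (Lemma 4). A family with small $w$ has few members modulo low-rank matrices (Lemma 5). Sparse matrices of nearly low rank have small entropy (Lemma 6). We first combine these lemmas, and then state and prove them.

*Proof.* It suffices to prove the statement about $T$. Let $\tau=2\epsilon/(1-\epsilon)\lesssim\epsilon$, so that subfamilies of size at most $k$ have $\mathrm{Sh}\le1+\tau$. Put $M=\lceil2(1+\tau)\rceil\lesssim1$, and take $C_0$ large enough that $k>M$.

**Splitting $T$ into parts.** Pointwise,
$$\max_aP_a\ge\sum_aP_a-\sum_{a<b}\min(P_a,P_b).$$
So $M$ models with pairwise TV distances above $1-1/M$ would have Shtarkov sum above $M/2\ge1+\tau$. Hence $T$ splits into fewer than $M$ parts, each within TV distance $1-1/M$ of a center in $T$.

Adjoin the center and apply Lemma 4. Every subfamily $K$ of a part with $|K|<k$ then satisfies
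$$w(K)\le C_1\epsilon, \tag{5}$$
where $C_1$ does not depend on $C_0$. By (4), each part has diameter at most some $s_0\asymp\epsilon$.

**Halving the diameter.** Let $T'$ be a subset of a part, with diameter at most $s\in[\delta,s_0]$. Put $r=\lceil C_2\epsilon^2/s^2\rceil$ for a large constant $C_2$. Choose $C_0$ so that $\lceil e^r\rceil<k$ for all such $s$.

If $T'$ contained $\lceil e^r\rceil$ elements whose pairwise differences all had $\mathrm{tail}_{2r}>2\eta s$, Lemma 5 would give them $w\ge cs\sqrt r>C_1\epsilon$. This contradicts (5). So $T'$ is covered by at most $e^r$ translates of $s\mathcal D_r$, where $\mathcal D_r$ is the set in Lemma 6. By that lemma, $T'$ is a union of $\exp(C(\epsilon/s)^2d\log p)$ sets of diameter at most $s/2$.

Apply this step with $s=s_0,s_0/2,\dots$ until the diameter is at most $\delta$. The exponents form a geometric series whose sum is $\lesssim(\epsilon/\delta)^2d\log p$. ∎

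**Lemma 4.** *Let $K$ be a finite family of models of width at most $\omega$, with $\mathrm{Sh}(K)\le1+\tau$ for some $\tau>0$. Suppose that some $\theta_0\in K$ satisfies $d_{\mathrm{TV}}(\mathbb P_\theta,\mathbb P_{\theta_0})\le1-\gamma$ for all $\theta\in K$. Then $w(K)\le C(\omega,\gamma)\tau$.*

*Proof.* Constants in this proof depend on $\omega$ and $\gamma$. Generate $X\sim\mathbb P_{\theta_0}$ as in Lemma 3. Fix $\theta\in K$ and write
$$\Delta=\theta-\theta_0,\qquad \ell=\log(\mathbb P_\theta/\mathbb P_{\theta_0}),\qquad m(z)=\mathbb E[\ell(X)\mid Z=z].$$
The function $\ell$ is $f_\Delta$ plus a constant. Hence $m$ is even, and
$$\mathbb E[\ell(X)\mid Z,\xi]=m(Z)+\rho(1-\rho)Z^T\Delta\xi+\rho^2f_\Delta(\xi). \tag{6}$$
We claim that there are constants $C',c'>0$ such that the set $G=\{z:m(z)\ge-C'\tau\}$ has $\nu(G)\ge c'$.

Assume the claim, and put $W=\max_{\theta'\in K}\mathbb P_{\theta'}(X)/\mathbb P_{\theta_0}(X)-1$. Then $W\ge\max(\ell(X),0)$ and $\mathbb EW\le\tau$. Multiply (6) by $\mathbf 1_G(Z)$ and average over $Z$. The middle term vanishes because $G=-G$, so
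$$\nu(G)\big(\rho^2f_\Delta(\xi)-C'\tau\big)\le\mathbb E[W\mid\xi].$$
Thus $\rho^2f_\Delta(\xi)\le C'\tau+\mathbb E[W\mid\xi]/c'$. The right side does not depend on $\theta$. Maximizing over $\theta$ and averaging over $\xi$ proves the lemma.

**The claim for small $\tau$.** Given $Z$, the vector $X$ has a product law. So (F1) gives $\Pr(\ell\le m(Z)\mid Z)\ge c_1$. For every $t>0$,
$$c_1(1-e^{-t})\,\nu(m<-t)\le\mathbb E(1-e^\ell)_+=d_{\mathrm{TV}}(\mathbb P_\theta,\mathbb P_{\theta_0})\le\tau .$$
If $\tau\le c_1/4$, the choice $t=4\tau/c_1$ yields $\nu(m\ge-t)\ge1/2$.

**The claim for $\tau>c_1/4$.** It suffices to bound $|m|$ by a constant on a set of constant measure. By (3), the log-partition function is strongly convex on the segment from $\theta_0$ to $\theta$. Therefore
$$\gamma\le\sum_x\sqrt{\mathbb P_\theta(x)\mathbb P_{\theta_0}(x)}\le\exp(-\rho^4\|\Delta\|_F^2/16),$$
and so $\|\Delta\|_F\le C$.

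Let $t=\log(4/\gamma)$. Since $\mathbb Ee^\ell=1$,
$$\gamma\le\mathbb E\min(1,e^\ell)\le2e^{-t}+\Pr(|\ell|\le t).$$
Hence the points $z$ with $\Pr(|\ell|\le t\mid Z=z)\ge\gamma/4$ have $\nu$-measure at least $\gamma/4$. Condition on such a point and put $Y=X-(1-\rho)z$. Then
$$\ell=m(z)+\Lambda+f_\Delta(Y),\qquad\Lambda=(1-\rho)z^T\Delta Y .$$
We have $\mathbb Ef_\Delta(Y)^2\le\|\Delta\|_F^2$, so Chebyshev's inequality gives $\Pr(|m(z)+\Lambda|\le C)\ge\gamma/8$.

The variable $\Lambda$ is a sum of independent centered terms bounded by $4\omega$. By the Berry–Esseen theorem, it falls in a given interval of constant length with probability at most $C/\sqrt{\mathrm{Var}\,\Lambda}$. So $\mathrm{Var}\,\Lambda\le C$. A second use of Chebyshev's inequality gives $|m(z)|\le C$. ∎

For the next lemma, we couple a uniform point of the cube with a random index, one coordinate at a time. The expected value of the quadratic form then controls the information that the point carries about the index. For other links between minoration and information, see [16].

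**Lemma 5.** *There are universal constants $c,r_0>0$ with the following property. Let $r\ge r_0$ be an integer, and let $A_1,\dots,A_M$ be symmetric matrices with zero diagonal, where $M\ge e^r$. Suppose that for all $a\ne b$,*
$$\|A_a-A_b\|_F\le1,\qquad\mathrm{tail}_{2r}(A_a-A_b)\ge2\eta .$$
*Then $w(\{A_1,\dots,A_M\})\ge c\sqrt r$.*

*Proof.* Let $L_a$ be the strictly lower triangular part of $A_a$. Then $f_{A_a}(x)=\sum_jx_j(L_ax)_j$, and $(L_ax)_j$ depends only on $x_{<j}$. Let $\psi$ denote clipping to $[-1,1]$, and set
$$h(z)=z\psi(z)=\min(z^2,|z|),\qquad\kappa=\frac{8\sqrt r}{\eta^3},\qquad\Phi_{ab}(x)=\sum_jh\big(\kappa((L_a-L_b)x)_j\big).$$

**Step 1: a small-ball bound.** We show that for $a\ne b$,
$$\mathbb U(\Phi_{ab}<r)\le\exp(-\eta^4r/1024). \tag{7}$$
The matrix $L=L_a-L_b$ has $\|L\|_F\le1$. It also has $\mathrm{tail}_r(L)\ge\eta$, because $\mathrm{tail}_{2r}(L+L^T)\le2\,\mathrm{tail}_r(L)$. Let $L'$ be $L$ with its top $r$ singular values set to zero, and let $B=\eta\sqrt rL'$. Then
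$$\|B\|_{\mathrm{op}}\le\eta,\qquad\|B\|_F\le\eta\sqrt r,\qquad\langle B,L\rangle\ge\eta^3\sqrt r .$$

Define a test vector $y=y(\xi)$ by $y_j=\sin((B\xi)_j)$. It satisfies $\mathbb E|y|^2\le r$. Moreover,
$$\mathbb E[y_j\xi_l]=\sin B_{jl}\prod_{l'\ne l}\cos B_{jl'}=B_{jl}(1-e_{jl}),\qquad 0\le e_{jl}\le\eta^2/2 .$$
Hence $\mathbb E\langle y,L\xi\rangle\ge\eta^3\sqrt r/2$.

For a fixed vector $v$, the function $g=\langle v,y\rangle$ has mean zero. By Taylor's theorem, half the change in $g$ when $\xi_l$ is flipped has absolute value at most
$$\Big|\sum_jv_j\cos((B\xi)_j)B_{jl}\Big|+\sum_j|v_j|B_{jl}^2 .$$
The matrix $(B_{jl}^2)$ has row and column sums at most $\eta^2$, and so has operator norm at most $\eta^2$. The Poincaré inequality on the cube therefore gives $\mathbb Eg^2\le(\eta+\eta^2)^2|v|^2$. Summing over the columns $v$ of $L$, we obtain $\mathbb E|L^Ty|^2\le4\eta^2$.

Let $S=\{\Phi_{ab}<r\}$, which we may assume is nonempty. For $|t|\le1$ we have $tz\le h(z)+t^2/4$. So $\kappa\langle y,Lx\rangle\le r+|y|^2/4$ for all $x\in S$, and hence for all $x\in\mathrm{conv}\,S$. It follows that
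$$\langle y,L\xi\rangle\le\frac{r+|y|^2/4}{\kappa}+|L^Ty|\,\mathrm{dist}(\xi,\mathrm{conv}\,S).$$
Take expectations, and apply Cauchy–Schwarz and (F3):
$$\eta^3\sqrt r/2\le\eta^3\sqrt r/4+8\eta\sqrt{\log(1/\mathbb U(S))}.$$
This is (7).

**Step 2: the coupling.** Draw $J$ uniformly from $[M]$, and generate $X_1,X_2,\dots$ in turn. Let $\pi_j$ be the conditional law of $J$ given $X_{<j}$, and put $z_j(a,b)=\kappa((L_a-L_b)X)_j$. Given $J=a$ and $X_{<j}$, let $X_j\in\{\pm1\}$ have mean
$$\mu_j(a)=\sum_b\pi_j(b)\,\psi(z_j(a,b)).$$
Since $\psi$ is odd, $\sum_a\pi_j(a)\mu_j(a)=0$. Thus $X$ is uniform on the cube. Define
$$H=\sum_j\mathbb E\sum_{a,b}\pi_j(a)\pi_j(b)\,h(z_j(a,b)).$$
Symmetrizing in $(a,b)$ gives
$$w(\{A_a\})\ge\mathbb Ef_{A_J}(X)=\sum_j\mathbb E\big[(L_JX)_j\,\mu_j(J)\big]=\frac{H}{2\kappa}. \tag{8}$$
A sign with mean $\mu$ has KL divergence at most $\mu^2$ from a fair sign. The chain rule, Jensen's inequality and the bound $\psi^2\le h$ then give
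$$I(J;X)\le\sum_j\mathbb E\mu_j(J)^2\le H. \tag{9}$$

**Step 3: a lower bound on $H$.** Let $J'$ be a conditionally independent copy of $J$ given $X$. For each $j$, draw a third index from $\pi_j$ using fresh randomness. Paired with either $J$ or $J'$, this index has joint law $\pi_j\otimes\pi_j$ given $X_{<j}$. Since $h(z+z')\le4h(z)+4h(z')$, we obtain $\mathbb E\Phi_{JJ'}(X)\le8H$.

Suppose that $H<r/16$. Then the event $\{\Phi_{JJ'}(X)<r\}$ has probability at least $1/2$. If $J,J',X$ were independent and uniform, (7) would bound its probability by $1/M+e^{-cr}\le2e^{-cr}$. The KL divergence of the true law from this product law is $2I(J;X)$. By (9) and data processing,
$$2H\ge\tfrac12(cr-\log2)-\log2 .$$
So in all cases $H\ge c'r$ once $r\ge r_0$, and (8) completes the proof. ∎

**Lemma 6.** *Let $\mathcal D_r$ be the set of symmetric matrices $D$ with at most $2d$ nonzero entries per row, $\|D\|_F\le1$ and $\mathrm{tail}_{2r}(D)\le2\eta$. Then $\mathrm{Ent}(\mathcal D_r,1/2)\lesssim rd\log p$.*

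*Proof.* Fix an $\eta$-net $\mathcal N$ of the $2d$-sparse unit vectors, with $\log|\mathcal N|\lesssim d\log p$. Given $D\in\mathcal D_r$, round the direction of each column to $\mathcal N$ while keeping its length. The resulting matrix $\widetilde D$ satisfies
$$\|\widetilde D-D\|_F\le\eta,\qquad\|\widetilde D\|_F\le1,\qquad\mathrm{tail}_{2r}(\widetilde D)\le3\eta .$$
Apply (F4) with rank $2r$ and $t=2r/\eta^2$. We obtain a projection $\Pi$ onto the span of at most $t$ vectors of $\mathcal N$, with $\|D-\Pi D\|_F\le5\eta$. There are $\exp(O(rd\log p))$ such projections.

Fix one of them, and let $\Gamma$ be a $p\times p$ matrix of independent standard Gaussians. Row $i$ of $\Pi\Gamma$ is a centered Gaussian vector with covariance $\Pi_{ii}I_p$. By row sparsity,
$$\mathbb E\sup_{D\in\mathcal D_r}\langle\Pi D,\Gamma\rangle\le\Big(2d\sum_i\mathbb E\|(\Pi\Gamma)_i\|_\infty^2\Big)^{1/2}\lesssim\sqrt{td\log p}.$$
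Sudakov's inequality for Gaussian processes covers $\Pi\mathcal D_r$ by $\exp(O(td\log p))$ balls of radius $\eta$. Taking all $\Pi$ together, we cover $\mathcal D_r$ by the required number of balls of radius $6\eta<1/4$. ∎

### B.2 Proof of Lemma 1

Put $s=d+1$. Choose $us$ disjoint cells of $b=\lfloor p/(us)\rfloor$ vertices each, and arrange the cells in $u$ groups of $s$. A word in $[b]^{us}$ selects one vertex from each cell. Join the selected vertices of group $g$ into a clique $V_g$, with every edge weight equal to $-\tau/(us)$.

The resulting model has degree $d$, width at most $\tau$, and $\|\theta\|_F^2\le\tau^2/u$. Moreover,
$$f_\theta(x)=\frac{\tau}{2us}\sum_{g=1}^u\Big(s-\big(\textstyle\sum_{i\in V_g}x_i\big)^2\Big)\le\frac\tau2 .$$
Jensen's inequality gives $\mathbb Ee^{f_\theta(\xi)}\ge1$. Hence $\mathbb P_\theta\le e^{\tau/2}\mathbb U\le\mathbb U/(1-\epsilon)$.

A greedy choice yields at least $b^{us}/(2^{us}b^{us/2})=(b/4)^{us/2}$ words at pairwise Hamming distance at least $us/2$. For two such words, at least $us/2$ vertices have degree $d$ in the first graph and are isolated in the second. The squared Frobenius distance is therefore at least
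$$\frac{us}{2}\cdot\frac{d\tau^2}{(us)^2}\ge\frac{\tau^2}{4u}.$$
Since $b\ge p/(2us)$, the lemma follows. ∎

## C Proof of Theorem 2

**The list is short.** Take at most $k$ elements of $\widehat{\mathcal K}$. Partition the cube according to which of them has the largest likelihood, breaking ties by index. The cells belong to $\mathcal A_k$. Summing the constraint in (2) over the cells gives $(1-\epsilon)\mathrm{Sh}\le1+\epsilon$. So Theorem 1 applies to $\widehat{\mathcal K}$ for every sample, and
$$\log(2|\mathcal L|)\lesssim(\epsilon/\delta)^2d\log p\le n\delta^2. \tag{10}$$

**The list contains a good model.** Each Yatracos set is a halfspace in the features $(x_ix_j)_{i<j}$ and $1$, with at most $pd+1$ nonzero coefficients. These sets have VC dimension $O(pd\log p)$ [1]. Hence $\mathcal A_k$ has VC dimension $O(k\log(2k)\,pd\log p)$ [4].

By the VC inequality and our condition on $N$, with probability at least $0.95$ we have $|\widehat{\mathbb P}_N(A)-\mathbb P_\epsilon(A)|\le\epsilon/k$ for all $A\in\mathcal A_k$. On this event $\theta^\star\in\widehat{\mathcal K}$, so some $\theta_1\in\mathcal L$ satisfies $\|\theta_1-\theta^\star\|_F\le\delta$. We now condition on such a contaminated sample.

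**Selection when $\omega<1$.** By (F2) and Pinsker's inequality, $d_{\mathrm{TV}}(\mathbb P_{\theta_1},\mathbb P_{\theta^\star})\lesssim\delta$. With probability at least $0.95$, the minimum distance estimator over a finite class [7, Chapter 6] satisfies
$$d_{\mathrm{TV}}(\mathbb P_{\widehat\theta},\mathbb P_{\theta^\star})\le3\,d_{\mathrm{TV}}(\mathbb P_{\theta_1},\mathbb P_{\theta^\star})+C\sqrt{\log(2|\mathcal L|)/n}\lesssim\delta .$$
This distance is at most $1/2$, because $\delta\le c\epsilon$. Lemma 4 for the pair $\{\widehat\theta,\theta^\star\}$, together with (4), gives $\|\widehat\theta-\theta^\star\|_F\lesssim\delta$.

**Selection when $\omega\ge1$.** Constants may now depend on $d$. For $\theta\in\mathcal L$, put $\Delta=\theta-\theta^\star$ and
$$S_\theta(x)=\sum_is_i(x),\qquad s_i(x)=\log\frac{\mathbb P_\theta(x_i\mid x_{-i})}{\mathbb P_{\theta^\star}(x_i\mid x_{-i})}.$$
Properly color the union of the two graphs with $\chi=2d+1$ colors. For a color class $I$, the quantity $V_I=\sum_{i\in I}(\Delta X)_i^2$ is a function of $X_{-I}$. Given $X_{-I}$, the spins in $I$ are independent, and their local fields lie in $[-\omega,\omega]$ under both models. Hence, under $\mathbb P_{\theta^\star}$,
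$$\mathbb E\big[e^{\frac12\sum_{i\in I}s_i}\mid X_{-I}\big]\le e^{-cV_I},\qquad\mathbb E\big[e^{-\sum_{i\in I}s_i}\mid X_{-I}\big]\le e^{CV_I}.$$

Every class has $V_I\le2d\|\Delta\|_F^2$, and by (3) some class has $\mathbb EV_I\ge\rho^2\|\Delta\|_F^2/\chi$. For that class, convexity gives $\mathbb Ee^{-cV_I}\le\exp(-c'\min(1,\|\Delta\|_F^2))$. Hölder's inequality over the classes now yields
$$\mathbb Ee^{S_\theta/(2\chi)}\le e^{-c\min(1,\|\Delta\|_F^2)},\qquad\mathbb Ee^{-S_\theta/\chi}\le e^{C\|\Delta\|_F^2}.$$

Let $\Sigma_\theta$ be the sum of $S_\theta$ over the trusted sample. By Markov's inequality and a union bound, the following hold with probability at least $0.95$:
$$\frac{\Sigma_\theta}{2\chi}\le\log(40|\mathcal L|)-cn\min(1,\|\theta-\theta^\star\|_F^2)\quad\text{for all }\theta\in\mathcal L,$$
$$\frac{\Sigma_{\theta_1}}{\chi}\ge-\log40-Cn\delta^2 .$$
Since $\Sigma_{\widehat\theta}\ge\Sigma_{\theta_1}$, the bound (10) gives $\min(1,\|\widehat\theta-\theta^\star\|_F^2)\lesssim\delta^2$. As $\delta\le c\epsilon$, the theorem follows. ∎

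## D Proofs of Results in Section 4

We use Fano's inequality in the following form. If $M$ distributions each have KL divergence at most $K$ from a common distribution, then every test among them based on $n$ samples errs with average probability at least $1-(nK+\log2)/\log M$.

### D.1 Proofs of Theorem 3 and Lemma 2

The hypotheses of Theorem 3 force $p$ to exceed any given constant, provided $C$ is large.

**Upper bound.** Let $\delta$ be a large constant multiple of the claimed rate. Then $n\ge\epsilon^2d\log p/\delta^4$ and $e^{C\epsilon^2/\delta^2}\le\sqrt N$. We also have $pd\log p/\epsilon^2\le pn\le\sqrt N$. Finally, $\delta\le c\epsilon$ when the constant in the hypothesis on $n$ is large. So Theorem 2 applies.

**The term in $n$.** Use the family of Lemma 1 with
$$u=\Big\lceil C_3\sqrt{n\tau^2/(d\log p)}\Big\rceil .$$
Here $u(d+1)\lesssim\sqrt{nd}\le\sqrt p$, so the family has log-cardinality at least $ud\log p/8$. Every member can be contaminated to give $\mathbb P_\epsilon=\mathbb U$, which makes the contaminated sample uninformative. By (F2),
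$$n\,\mathrm{KL}(\mathbb P_\theta\|\mathbb U)\lesssim n\tau^2/u\le ud\log p/C_3^2 .$$
For large $C_3$, Fano's inequality gives $\mathfrak M\gtrsim\tau/\sqrt u\gtrsim(\epsilon^2d\log p/n)^{1/4}$.

**A family of matchings.** Fix a matching with $m=\lfloor p/2\rfloor$ edges, and give its edges weights $\pm\delta/\sqrt m$, where $\delta\le\omega$. There are $e^{m/8}$ sign patterns at pairwise Hamming distance at least $m/4$. The corresponding matrices have pairwise Frobenius distance at least $\delta$.

For each of them, $\log(\mathbb P_\theta/\mathbb U)\le f_\theta$. Under $\mathbb P_\theta$, the variable $f_\theta$ is a sum of $m$ independent terms bounded by $\delta/\sqrt m$, and its mean is at most $\delta^2$. In particular, $\mathrm{KL}(\mathbb P_\theta\|\mathbb U)\le\delta^2$. So if $n\delta^2\le cp$, any test based on the trusted sample errs with probability at least $1/2$.

Take $\delta=\epsilon\min(1,\omega)$. By Pinsker's inequality, every member is within TV distance $\epsilon$ of $\mathbb U$. A TV adversary can therefore always present $\mathbb U$, which proves Lemma 2.

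**The term in $N$.** Now take $\delta=\epsilon\min(1,\omega)/\sqrt{8\log(100N)}$. On $\{f_\theta\le\epsilon\}$ we have $(1-\epsilon)\mathbb P_\theta\le\mathbb U$. Since $\delta^2\le\epsilon/2$, Hoeffding's inequality gives
$$\zeta:=\sum_x\big((1-\epsilon)\mathbb P_\theta(x)-\mathbb U(x)\big)_+\le\mathbb P_\theta(f_\theta>\epsilon)\le e^{-\epsilon^2/(8\delta^2)}\le\frac1{100N}.$$
The contamination $Q=(\mathbb U-(1-\epsilon)\mathbb P_\theta)_+/(\epsilon+\zeta)$ makes $d_{\mathrm{TV}}(\mathbb P_\epsilon,\mathbb U)=\zeta$. The whole contaminated sample is then within TV distance $1/100$ of pure noise. Every test still errs with probability at least $0.49$, so $\mathfrak M\gtrsim\epsilon/\sqrt{\log N}$. ∎

### D.2 Proof of Theorem 4

*Outline.* At low temperature, a large block of spins behaves like a single spin. Sparse links between blocks can then imitate a complete graph, on which there are exponentially many consistent rank-one perturbations.

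**Blocks.** Since $\omega>1$, we can choose $D\ge3$ and $\beta>0$ with $D\beta<\omega$ and $(D-1)\tanh\beta>1$. Bond percolation with parameter $\tanh\beta$ on a random $D$-regular graph has a component of linear size with high probability [12]. In the Ising model with all weights $\beta$, the correlation $\mathbb E[x_ix_j]$ is at least the probability that $i$ and $j$ are connected in this percolation. This follows from the Edwards–Sokal coupling and the comparison inequality for random-cluster measures [13].

So for every large even $b$, there is such a model on $b$ vertices whose average spin has variance at least $c_0=c_0(\omega)>0$. Let $m=\lfloor p^{1/18}\rfloor$, and let $b$ be the largest even integer not exceeding $p/m$. Let $\mathbb P_0$ consist of $m$ independent copies of this model, with the remaining vertices isolated. Write $M=(M_1,\dots,M_m)$ for the average spins of the blocks.

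**Links.** For each pair of blocks $a<a'$, draw $m^6$ links with independent uniform endpoints, one in each block. Let $R_{aa'}(x)$ be the average of $x_ix_j$ over these links. All endpoints are distinct with probability $1-O(m^{15}/b)=1-o(1)$.

For fixed $x$, Hoeffding's inequality gives
$$\Pr\big(|R_{aa'}(x)-M_aM_{a'}|>m^{-2}\big)\le2e^{-m^2/2}.$$
Average over $x\sim\mathbb P_0$ and apply Markov's inequality. We can then fix links with distinct endpoints such that all these deviations are at most $m^{-2}$, outside a set of $\mathbb P_0$-measure at most $e^{-m}$.

**The family.** Choose $e^{cm}$ vectors $v\in\{\pm m^{-1/2}\}^m$ with pairwise $|\langle v,v'\rangle|\le1/2$. Define
$$\mathbb P_v\propto e^{F_v}\,\mathbb P_0,\qquad F_v=-\epsilon\sum_{a<a'}v_av_{a'}R_{aa'} .$$
For large $p$, these models lie in $\mathcal G_{p,D+1}(\omega)$. We always have $|F_v|\le m/2$. Outside the exceptional set,
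$$F_v=\frac\epsilon2\Big(\frac{|M|^2}{m}-\langle v,M\rangle^2\Big)+O(1/m)\le\frac\epsilon2+O(1/m).$$
Since $\mathbb E_0F_v=0$, each normalizing constant is at least one. The Shtarkov sum of the family is therefore at most $e^{\epsilon/2}+o(1)\le1/(1-\epsilon)$. So all members are consistent with a single distribution $\mathbb P_\epsilon$, and $\mathrm{KL}(\mathbb P_v\|\mathbb P_\epsilon)\le\log\frac1{1-\epsilon}$.

**Separation.** Take any sequence of pairs $v\ne v'$ as $p\to\infty$. Under $\mathbb P_0$, the $M_a$ are independent, identically distributed, symmetric and bounded. So $|M|^2/m$ concentrates around its mean. Along a subsequence, $(\langle v,M\rangle,\langle v',M\rangle)$ converges in law to a centered Gaussian pair $(g,g')$. This pair has a common variance in $[c_0,1]$ and correlation in $[-1/2,1/2]$.

The bounds on $F_v$ make the variables $e^{F_v}$ uniformly integrable. Along this subsequence, therefore,
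$$d_{\mathrm{TV}}(\mathbb P_v,\mathbb P_{v'})\longrightarrow\frac{\mathbb E\big|e^{-\epsilon g^2/2}-e^{-\epsilon g'^2/2}\big|}{2\,\mathbb Ee^{-\epsilon g^2/2}}\ge c(\omega)\,\epsilon .$$
The last inequality follows by restricting to the event $\{|g|\le1,\ |g'|\ge2\}$. Hence, for large $p$, all pairs in the family are separated by $c(\omega)\epsilon/2$ in TV distance.

Finally, $n\le p^{1/20}=o(m)$. By Fano's inequality, every test for $v$ errs with probability $1-o(1)$. An estimator with TV error below $c(\omega)\epsilon/4$ would identify $v$, so the theorem follows with $d=D+1$. ∎
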